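\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\bR}{\mathbf R}
\newcommand{\bE}{\mathbf E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title[Optimal eigenvalue enclosures for arrow-shaped systems]{Optimal eigenvalue enclosures for inexactly preconditioned arrow-shaped multiple saddle-point linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study arrow-shaped multiple saddle-point matrices, whose positive definite leading block is at least as large as the other diagonal blocks together, under an arbitrary positive definite block diagonal preconditioner. Given spectral bounds for the single preconditioned blocks and a lower bound, possibly zero, for the singular values of the stacked constraint matrix, we determine exactly which numbers can be eigenvalues. The resulting set has explicit endpoints and gaps. It sharpens the enclosure of L.~Bergamaschi and M.~Bergamaschi; for their liquid crystal data the upper bound on the negative eigenvalues moves from $0$ to $-0.527$. We also give an exclusion test for richer data and other block structures, which is exact under a condition on the block sizes.
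\end{abstract}
\maketitle

\section{Introduction}

This paper deals with preconditioned linear systems $\mathcal Ax=f$ whose matrix has the arrow shape
\begin{equation}\label{arrow}
\mathcal A=\begin{bmatrix}
A_0&B_1^\top&\dots&B_N^\top\\
B_1&-A_1&&\\
\vdots&&\ddots&\\
B_N&&&-A_N
\end{bmatrix}.
\end{equation}
Here $A_0$ is symmetric positive definite (SPD) of order $n_0$, and $A_1,\dots,A_N$ are symmetric positive semidefinite of orders $n_1,\dots,n_N\ge1$. No rank condition is placed on the $B_k$. Except in Section~\ref{sec:general}, the sizes obey
\begin{Assumption}\label{ass1}
\[n_0\ge m:=n_1+\dots+n_N.\]
\end{Assumption}
Liquid crystal models, interior point methods and coupled flow problems lead to such systems; see \cite{RG,BeikBenzi} and the survey \cite{BG26}. With an SPD preconditioner they can be solved by MINRES \cite{PS}. The usual convergence estimate for this method needs only a set that contains the eigenvalues, and it says nothing if that set reaches the origin.

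For $N=1$ such sets are classical \cite{RW,SW,AN}. For block tridiagonal matrices they are developed in \cite{SZ,BG23,BMPP}, and for arrow matrices with $N=2$ in \cite{BeikBenzi,BG26}. The closest work is that of L.~Bergamaschi and M.~Bergamaschi \cite{BB}, who treat every $N$. They enclose the spectrum in two intervals, computed from \emph{indicators}: spectral bounds for the single preconditioned blocks, and a lower bound $\rho$ for the squared singular values of the stacked constraint matrix. The upper bound for the negative eigenvalues is the weakest of their four endpoints, and in their liquid crystal example it equals zero.

Our aim is the smallest enclosure that the indicators allow, in the spirit of Varga's minimal Gerschgorin sets \cite{Varga}. The preconditioner may be any SPD block diagonal matrix. We obtain the following results.
\begin{itemize}
\item For all sizes satisfying Assumption~\ref{ass1}, Theorem~\ref{thm:main} gives the exact set of possible eigenvalues. It is a union of at most $2N+1$ intervals, and the number of eigenvalues on either side of each gap is known. Relations between the indicators of one block, such as those produced by a Schur complement approximation, can be included.
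\item Theorem~\ref{thm:corners} gives the endpoints explicitly. Under the hypotheses of \cite{BB}, both outer bounds of that paper improve strictly when $N\ge2$ and $\rho>0$. The inner negative bound improves strictly except in two borderline cases (Corollary~\ref{cor:compare}), and it can be negative when that of \cite{BB} is zero (Corollary~\ref{cor:inner}).
\item With the tightest data, the extreme endpoints are attained by merely rotating the constraint blocks of the given matrix (Theorem~\ref{thm:rotate}). Further information on the single blocks that is invariant under such rotations cannot improve them.
\item Theorem~\ref{thm:general} admits joint information, such as angles between constraints, and arbitrary block structures. It is less explicit. Its enclosure holds for all block sizes and is exact under Assumption~\ref{ass2}.
\end{itemize}

The paper is organized as follows. Section~\ref{sec:gram} contains two facts on Gram matrices. Section~\ref{sec:prec} introduces the indicators and recalls the bounds of \cite{BB}. In Section~\ref{sec:eig} we derive the optimal enclosure and evaluate it on a synthetic problem. Section~\ref{sec:double} applies it to double saddle-point systems, Section~\ref{sec:general} treats other block structures, and Section~\ref{sec:conc} draws some conclusions.

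\section{Gram matrices: rank-one reduction and properties}\label{sec:gram}

We write $\preceq$ and $\prec$ for the semidefinite and definite orders. In this section $h\in\R^n$ has nonnegative entries and $P=\diag(p_1,\dots,p_n)$ is real. The first lemma is a special case of Schur's theorem on entrywise products \cite{Schur}.

\begin{lemma}\label{lem:schur}
Let $H\succeq0$ have diagonal entries $h_1^2,\dots,h_n^2$. If $hh^\top-P$ is positive (negative) definite, then so is $H-P$.
\end{lemma}
\begin{proof}
There are unit vectors $c_k\in\R^n$ with $H_{kl}=h_kh_l\,c_k^\top c_l$. For $x\ne0$, let $x^{(i)}$ be the vector with entries $x_k(c_k)_i$, $k=1,\dots,n$. These vectors do not all vanish, and
\[x^\top(H-P)x=\sum_{i=1}^n (x^{(i)})^\top(hh^\top-P)x^{(i)}.\qedhere\]
\end{proof}

The rank-one case is settled by the familiar identity behind the secular equation \cite{Golub},
\begin{equation}\label{det}
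\det(P-hh^\top)=\prod_kp_k-\sum_kh_k^2\prod_{l\ne k}p_l .
\end{equation}

\begin{lemma}\label{lem:rankone}
Let $j$ be an index with $p_j=\max_kp_k$. Then
\begin{enumerate}
\item[(i)] $hh^\top\prec P$ if and only if all $p_k>0$ and $\sum_kh_k^2/p_k<1$;
\item[(ii)] $hh^\top\succ P$ if and only if $p_k<0$ for all $k\ne j$ and
$h_j^2>p_j\bigl(1+\sum_{k\ne j}h_k^2/|p_k|\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), $P\succ0$ is necessary, and then $hh^\top\prec P$ means $\|P^{-1/2}h\|<1$.

In (ii), suppose $p_k\ge0$ for some $k\ne j$. A nonzero vector supported on $\{j,k\}$ and orthogonal to $h$ then violates $hh^\top\succ P$. If instead $p_k<0$ for all $k\neq j$, deleting row and column $j$ of $hh^\top-P$ leaves an SPD matrix. Hence $hh^\top-P$ is SPD exactly when its determinant is positive. By \eqref{det} this determinant is
\[\Bigl[h_j^2-p_j\Bigl(1+\sum_{k\ne j}\frac{h_k^2}{|p_k|}\Bigr)\Bigr]\prod_{k\ne j}|p_k|.\qedhere\]
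\end{proof}

\section{Block diagonal preconditioners and their indicators}\label{sec:prec}

\subsection{Admissible matrices}
Let $\mathcal P_D=\blkdiag(\widehat S_0,\dots,\widehat S_N)$ be SPD. Then $\mathcal P_D^{-1}\mathcal A$ is similar to
\begin{equation}\label{Q}
\Q=\begin{bmatrix}E_0&\bR^\top\\ \bR&-\bE_+\end{bmatrix},\qquad
\bR=\begin{bmatrix}R_1^\top&\dots&R_N^\top\end{bmatrix}^\top,\qquad
\bE_+=\blkdiag(E_1,\dots,E_N),
\end{equation}
with $E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2}$ and $R_k=\widehat S_k^{-1/2}B_k\widehat S_0^{-1/2}$.

Our data are the block sizes, numbers $0<\alpha_0\le\beta_0$ and $\rho\ge0$, and nonempty compact convex sets $W_k\subset[0,\infty)\times[\rho,\infty)$ for $k\in\mathcal N=\{1,\dots,N\}$. A symmetric matrix \eqref{Q} is \emph{admissible} if
\begin{equation}\label{adm}
\alpha_0I\preceq E_0\preceq\beta_0I,\qquad \bR\bR^\top\succeq\rho I,\qquad
(w^\top E_kw,\;w^\top R_kR_k^\top w)\in W_k
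\end{equation}
for all $k\in\mathcal N$ and all unit vectors $w\in\R^{n_k}$. Every admissible matrix occurs as a preconditioned matrix: take $\mathcal A=\Q$ and $\mathcal P_D=I$. The value $\rho=0$ means that nothing is known about the mutual position of the constraints.

The indicators of \cite{BB} correspond to the rectangles
\begin{equation}\label{box}
W_k=[\alpha_k,\beta_k]\times[a_k,b_k].
\end{equation}
Our $\alpha_k,\beta_k,a_k,b_k,\rho$ are called $\alpha_E^{(k)},\beta_E^{(k)},\alpha_R^{(k)},\beta_R^{(k)},\boldsymbol\alpha_R$ there. Requiring $a_k\ge\rho$ is no restriction, since $R_kR_k^\top$ is a principal submatrix of $\bR\bR^\top$. Smaller sets are often available. If $\widehat S_k^{-1}(A_k+B_k\widehat S_0^{-1}B_k^\top)$ has its spectrum in $[\sigma_k,\tau_k]$, then only the points $(e,r)$ with $\sigma_k\le e+r\le\tau_k$ need be kept.

\subsection{The known enclosure}
Take the rectangles \eqref{box} with all $b_k>0$, and put
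\[\Pi(\lambda)=\lambda-\gamma-\sum_{k=1}^N\frac{b_k}{\lambda+e_k}.\]
Let $\mu_-^{LB}$ be the smallest zero of $\Pi$ for $\gamma=\alpha_0$, $e_k=\beta_k$, and let $\mu_+^{UB}$ be the largest zero for $\gamma=\beta_0$, $e_k=\alpha_k$. Let $\lambda_-^{UB}$ be the smaller root of $(\lambda-\beta_0)(\lambda+\min_{k\ge1}\alpha_k)=\rho$. Theorems 4 and 5 of \cite{BB}, combined in Corollary 1 of that paper, place the spectrum in
\begin{equation}\label{old}
[\mu_-^{LB},\lambda_-^{UB}]\cup[\alpha_0,\mu_+^{UB}].
\end{equation}
(The second endpoint is misprinted as $\lambda_-^{LB}$ in that corollary.) As noted in \cite{BB}, for $N=2$ the outer endpoints are those of Bradley and Greif \cite{BG26}. We use \eqref{old} only for comparison.

\section{Eigenvalues of the preconditioned arrow matrices}\label{sec:eig}

\subsection{Reduction to small model matrices}
Denote by $\lambda_1^-\le\dots\le\lambda_m^-$ the $m$ smallest eigenvalues of $\Q$, and by $\lambda_1^+\le\dots\le\lambda_m^+$ the $m$ largest. We begin with a standard inertia argument.

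\begin{lemma}\label{lem:inertia}
Let $\Q$ be as in \eqref{Q}, with $n_0\ge m$, $\bE_+\succeq0$ and $0\prec\alpha_0I\preceq E_0\preceq\beta_0I$. Then $\lambda_m^-\le0$, $\lambda_1^+\ge\alpha_0$, and the remaining $n_0-m$ eigenvalues lie in $[\alpha_0,\beta_0]$. If $E_0=\gamma I$ and
\[T(\lambda)=\bR\bR^\top-(\lambda-\gamma)(\lambda I+\bE_+),\]
then $\lambda_1^+\ge\gamma$ and
\begin{equation}\label{sets}
\begin{aligned}
\{\lambda\ne\gamma:T(\lambda)\prec0\}&=(-\infty,\lambda_1^-)\cup(\lambda_m^+,\infty),\\
\{\lambda\ne\gamma:T(\lambda)\succ0\}&=(\lambda_m^-,\gamma)\cup(\gamma,\lambda_1^+).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The Rayleigh quotient of $\Q$ is at most $0$ on $\{0\}\times\R^m$ and at least $\alpha_0$ on $\R^{n_0}\times\{0\}$. It is at most $\beta_0$ on $\ker\bR\times\R^m$, which has dimension at least $n_0$. The Courant--Fischer theorem gives the first assertion. If $E_0=\gamma I$ and $\lambda\ne\gamma$, then $\Q-\lambda I$ is congruent to $\blkdiag\bigl((\gamma-\lambda)I,\;T(\lambda)/(\lambda-\gamma)\bigr)$. Counting signs gives \eqref{sets}.
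\end{proof}

Let $J\subseteq\mathcal N$ be nonempty, $\gamma>0$, and $z=(e_k,r_k)_{k\in J}\in\prod_{k\in J}W_k$. Define $h=(h_k)_{k\in J}$ and $P=\diag(p_k)_{k\in J}$ by
\[h_k=\sqrt{r_k-\rho},\qquad p_k=p_k(\lambda)=(\lambda-\gamma)(\lambda+e_k)-\rho,\]
and introduce the \emph{model matrix} of order $2|J|$,
\[
M_J(\gamma,z)=\begin{bmatrix}\gamma I&(\rho I+hh^\top)^{1/2}\\(\rho I+hh^\top)^{1/2}&-\diag(e_k)\end{bmatrix}.
\]
Lemma~\ref{lem:inertia} applies to it with $T(\lambda)=hh^\top-P$. Its characteristic polynomial is \eqref{det}, so its eigenvalues are the roots of
\begin{equation}\label{secular}
\sum_{k\in J}\frac{r_k-\rho}{(\lambda-\gamma)(\lambda+e_k)-\rho}=1
\end{equation}
after multiplication by all the denominators. For either sign, set
\begin{equation}\label{LU}
L_J^\pm=\min_z\lambda_1^\pm\bigl(M_J(\alpha_0,z)\bigr),\qquad
U_J^\pm=\max_z\lambda_{|J|}^\pm\bigl(M_J(\beta_0,z)\bigr).
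\end{equation}
We put $L_\emptyset^\pm=+\infty$, $U_\emptyset^\pm=-\infty$, $J^c=\mathcal N\setminus J$ and $m_J=\sum_{k\in J}n_k$. For $J=\mathcal N$ we write simply $L^\pm$ and $U^\pm$.

The next proof compresses onto one vector per block, as in the definition of the block numerical range \cite{TW}.

\begin{theorem}\label{thm:bounds}
For every admissible $\Q$ and every nonempty $J\subseteq\mathcal N$,
\[\lambda_{m_J}^\pm(\Q)\le U_J^\pm,\qquad \lambda_{m-m_J+1}^\pm(\Q)\ge L_J^\pm.\]
\end{theorem}
\begin{proof}
Let first $J=\mathcal N$. The ordered eigenvalues are monotone in $E_0$. We may therefore assume $E_0=\gamma I$, with $\gamma=\alpha_0$ for the lower bounds and $\gamma=\beta_0$ for the upper bounds.

Any vector of $\R^m$ can be written as $Vx$, with $x\in\R^N$ and $V=\blkdiag(w_1,\dots,w_N)$ for unit vectors $w_k$. Put $e_k=w_k^\top E_kw_k$ and $r_k=w_k^\top R_kR_k^\top w_k$. By \eqref{adm}, $(e_k,r_k)\in W_k$, and $H=V^\top\bR\bR^\top V-\rho I$ is positive semidefinite with diagonal entries $h_k^2$. Moreover,
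\[V^\top T(\lambda)V=H-P.\]
By Lemma~\ref{lem:schur}, if $hh^\top-P$ is negative (positive) definite for all $z$, then so is $T(\lambda)$. Thus each set in \eqref{sets} for $\Q$ contains the intersection over $z$ of the corresponding sets for $M_{\mathcal N}(\gamma,z)$. Comparing endpoints gives $\lambda_1^\pm\ge L^\pm$ when $\gamma=\alpha_0$, and $\lambda_m^\pm\le U^\pm$ when $\gamma=\beta_0$.

For general $J$, apply this to the principal submatrix $\Q_J$ formed by the blocks in $\{0\}\cup J$. It satisfies \eqref{adm} for these blocks. The claim follows from Cauchy interlacing,
\[\lambda_i^\pm(\Q)\le\lambda_i^\pm(\Q_J)\le\lambda_{i+m-m_J}^\pm(\Q),\qquad 1\le i\le m_J.\qedhere\]
\end{proof}

\subsection{The optimal enclosure}
With the convention that $(a,b)$ is empty for $a\ge b$, define
\begin{equation}\label{Lambda}
\Lambda^\pm=\R\setminus\bigcup_{J\subseteq\mathcal N}\bigl(U_J^\pm,L_{J^c}^\pm\bigr)
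=[L^\pm,U^\pm]\setminus\bigcup_{\emptyset\ne J\ne\mathcal N}\bigl(U_J^\pm,L_{J^c}^\pm\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Fix block sizes satisfying Assumption~\ref{ass1}. The union of the spectra of all admissible matrices is exactly
\[\Lambda^-\cup[\alpha_0,\beta_0]\cup\Lambda^+\quad\text{if }n_0>m,\qquad\qquad\Lambda^-\cup\Lambda^+\quad\text{if }n_0=m.\]
More precisely, for either sign:
\begin{enumerate}
\item[(a)] if $\lambda\in(U_J^\pm,L_{J^c}^\pm)$ and $\Q$ is admissible, then $m_J$ of the numbers $\lambda_i^\pm(\Q)$ are smaller than $\lambda$ and the others are larger;
\item[(b)] every point of $\Lambda^\pm$ equals $\lambda_i^\pm(\Q)$ for some $i$ and some admissible $\Q$;
\item[(c)] in \eqref{Lambda} it suffices to use the sets $J=\{k:U_{\{k\}}^\pm<t\}$, $t\in\R$. The set $\Lambda^\pm$ consists of at most $N$ compact intervals, and it contains $L^\pm$ and $U^\pm$.
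\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{thm:bounds} applied to $J$ and $J^c$.

For (b), consider the admissible matrices $\Q(\gamma,z,G)$ given by
\[E_0=\gamma I,\qquad E_k=e_kI,\qquad \bR=\begin{bmatrix}G^{1/2}&0\end{bmatrix}.\]
Here $\gamma\in[\alpha_0,\beta_0]$, $z\in\prod_{k\in\mathcal N}W_k$, and $G\succeq\rho I$ is any matrix of order $m$ with diagonal blocks $r_kI$. The triples $(\gamma,z,G)$ form a convex set.

For $J\subseteq\mathcal N$, let $G_J$ be the choice of $G$ in which the first coordinates of distinct blocks $k,l\in J$ are linked by the entry $h_kh_l$, all other off-diagonal entries being zero. Up to a permutation, $\Q(\gamma,z,G_J)$ is the direct sum of
\begin{itemize}
\item $M_J(\gamma,z)$, which is absent if $J=\emptyset$;
\item $n_k-1$ copies of $M_{\{k\}}(\gamma,z)$ for each $k\in J$, and $n_k$ copies for each $k\notin J$;
\item $\gamma I_{n_0-m}$.
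\end{itemize}
By Lemma~\ref{lem:inertia}, its list $(\lambda_i^\pm)$ is the union of the corresponding lists of the model summands.

Fix a sign and suppose that $\lambda$ belongs to the list $(\lambda_i^\pm)$ of no matrix $\Q(\gamma,z,G)$. By continuity, the number $\nu$ of list entries below $\lambda$ is the same for all these matrices. Likewise, for each $k$ the number $\lambda_1^\pm(M_{\{k\}}(\gamma,z))$ stays on one side of $\lambda$ as $\gamma$ and $z$ vary. It stays below exactly for $k$ in
\[J=\{k:U_{\{k\}}^\pm<\lambda\}.\]
The choice $G_\emptyset$ shows that $\nu=m_J$. For the choice $G_J$, the copies of the $M_{\{k\}}$ contribute $m_J-|J|$ entries below $\lambda$, so all $|J|$ entries from $M_J(\gamma,z)$ are below $\lambda$. For the choice $G_{J^c}$, the copies already contribute $m_J$ entries, so all entries from $M_{J^c}(\gamma,z)$ are above $\lambda$. This holds for all $\gamma$ and $z$. By compactness, $U_J^\pm<\lambda<L_{J^c}^\pm$, so $\lambda\notin\Lambda^\pm$. This proves (b).

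By (a), the preceding paragraph applies to every $\lambda\notin\Lambda^\pm$, which gives the first assertion of (c). The sets $J$ in question form a chain, so at most $N-1$ of them differ from $\emptyset$ and $\mathcal N$. The values $L^\pm,U^\pm$ are attained with $G=G_{\mathcal N}$, and hence lie in $\Lambda^\pm$ by (a).

Finally, the remaining $n_0-m$ eigenvalues of an admissible matrix lie in $[\alpha_0,\beta_0]$. If $n_0>m$, the summand $\gamma I_{n_0-m}$ attains every point of this interval.
\end{proof}

For rectangles, no optimization is needed in \eqref{LU}.

\begin{theorem}\label{thm:corners}
If each $W_k$ is the convex hull of a compact set $Z_k$, the extrema in \eqref{LU} are attained on $\prod_{k\in J}Z_k$. For the rectangles \eqref{box} they are attained at the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cc|l}
&$\gamma$&$e_k$&$r_k$\\ \hline
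$L_J^-$&$\alpha_0$&$\beta_k$&$b_k$\\
$U_J^-$&$\beta_0$&$\alpha_k$&$a_j$ for one $j\in J$ with smallest $\alpha_j$; \ $b_k$ for $k\ne j$\\
$L_J^+$&$\alpha_0$&$\beta_k$&$a_j$ for one $j\in J$ with largest $\beta_j$; \ $b_k$ for $k\ne j$\\
$U_J^+$&$\beta_0$&$\alpha_k$&$b_k$
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
By \eqref{det}, every principal minor of $\pm(hh^\top-P)$ is affine in each pair $(e_k,r_k)$ separately. Definiteness of a given sign on $\prod Z_k$ therefore implies the same on $\prod W_k$, and \eqref{sets} gives the first claim.

The eigenvalues of $M_J$ are nonincreasing in each $e_k$, which fixes the column $e_k$ of the table. The matrix $P$ does not depend on the $r_k$. By Lemma~\ref{lem:rankone}(i), $hh^\top\prec P$ holds for all choices of the $r_k$ once it holds for $r_k=b_k$. With \eqref{sets} this gives the rows $L_J^-$ and $U_J^+$.

The largest $p_k$ belongs to the smallest $e_k$ if $\lambda<\gamma$, and to the largest $e_k$ if $\lambda>\gamma$. In both cases it belongs to the index $j$ of the table. If $p_j<0$, then $hh^\top\succ P$ for every $h$. If $p_j\ge0$, the condition in Lemma~\ref{lem:rankone}(ii) holds for all choices of the $r_k$ once it holds for $r_j=a_j$ and $r_k=b_k$, $k\ne j$. With \eqref{sets} this gives the other two rows.
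\end{proof}

We can now compare with \eqref{old}.

\begin{corollary}\label{cor:compare}
For the rectangles \eqref{box} with all $b_k>0$,
\[\mu_-^{LB}\le L^-,\qquad U^-\le\lambda_-^{UB},\qquad U^+\le\mu_+^{UB}.\]
The first and third inequalities are strict if and only if $N\ge2$ and $\rho>0$. The second is strict if and only if $\min_{k\ge1}\alpha_k$ is attained at a single index $j$ and $a_j>\rho$.
\end{corollary}
\begin{proof}
Use the parameters of Theorem~\ref{thm:corners}, and put $c_k=(\lambda-\gamma)(\lambda+e_k)$. If $N=1$ or $\rho=0$, the characteristic polynomial of the model with $r_k=b_k$ is $(1-\sum_kb_k/c_k)\prod_kc_k$. Its extreme roots are the extreme zeros of $\Pi$, so the outer bounds agree. Now let $N\ge2$, $\rho>0$, and let $\lambda$ be $\mu_-^{LB}$ or $\mu_+^{UB}$. Then all $c_k>0$ and $\sum_kb_k/c_k=1$. Hence $c_k>b_k\ge\rho$ and
\[\sum_k\frac{b_k-\rho}{c_k-\rho}<\sum_k\frac{b_k}{c_k}=1.\]
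Lemma~\ref{lem:rankone}(i) and \eqref{sets} give the strict inequalities.

For $\lambda_-^{UB}<\lambda<\beta_0$ and the parameters of $U^-$, all $p_k$ are negative, so $\lambda>U^-$. At $\lambda=\lambda_-^{UB}$ we have $p_j=0$, while $p_k<0$ exactly when $\alpha_k>\alpha_j$. The condition of Lemma~\ref{lem:rankone}(ii) at this point is therefore the stated one.
\end{proof}

The extremal matrices in Theorem~\ref{thm:main} have scalar diagonal blocks. The four extreme endpoints are also attained with prescribed blocks.

\begin{theorem}\label{thm:rotate}
Let a preconditioned matrix \eqref{Q} satisfy Assumption~\ref{ass1}. Let $\alpha_0,\beta_0$ be the extreme eigenvalues of $E_0$, let $0\le\rho\le\lambda_{\min}(\bR\bR^\top)$, and let $W_k$ be the convex hull of the pairs in \eqref{adm}. For each of the numbers $L^-,U^-,L^+,U^+$ there are orthogonal matrices $O_k$ such that replacing every $R_k$ by $R_kO_k$, with $E_0,\dots,E_N$ unchanged, gives an admissible matrix having that number as an eigenvalue.
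\end{theorem}
\begin{proof}
Call the number $\lambda_*$, and let $\gamma\in\{\alpha_0,\beta_0\}$ be the value used for it in \eqref{LU}. By Theorem~\ref{thm:corners}, it is attained at a point $z$ whose pairs come from unit vectors $w_k$ as in \eqref{adm}.

Write $R_kR_k^\top-\rho I=F_kF_k^\top$ with $F_k\in\R^{n_k\times m}$. Since $\|F_k^\top w_k\|=h_k$, we can multiply $F_k$ on the right by an orthogonal matrix so that $F_k^\top w_k=h_kc$, with one unit vector $c$ for all $k$. Stack the $F_k$ into $F$, and put $\widetilde\bR=[(\rho I+FF^\top)^{1/2}\ \ 0]$. Its block rows satisfy $\widetilde R_k\widetilde R_k^\top=R_kR_k^\top$.

The matrix $\widetilde\Q$ with blocks $\gamma I$, $\widetilde\bR$, $\bE_+$ is admissible. With $V=\blkdiag(w_k)$ it satisfies $V^\top T(\lambda)V=hh^\top-P$. Thus the sets \eqref{sets} for $\widetilde\Q$ are contained in those for $M_{\mathcal N}(\gamma,z)$. Together with Theorem~\ref{thm:bounds}, this shows that $\lambda_*$ is an eigenvalue of $\widetilde\Q$. Let $(u_0,u_+)$ be a corresponding eigenvector.

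Choose an orthogonal $O$ with $E_0O^\top u_0=\gamma O^\top u_0$. The admissible matrix with blocks $E_0$, $\widetilde\bR O$, $\bE_+$ has the eigenvector $(O^\top u_0,u_+)$ for $\lambda_*$. Finally, the rows of $\widetilde R_kO$ and of $R_k$ have the same Gram matrix, so $\widetilde R_kO=R_kO_k$ with $O_k$ orthogonal.
\end{proof}

\subsection{Evaluation of the bounds on a synthetic test case}
All numerical values in this paper are obtained from the rounded data printed in \cite{BB}; no new experiment was run. The first synthetic test of that paper has $N=4$, $E_0=I$, $\rho=7.65\times10^{-3}$,
\[(\alpha_k)=(0.028,\,0.050,\,0.107,\,0.009),\qquad(\beta_k)=(0.924,\,0.862,\,0.829,\,0.738),\]
and $E_k+R_kR_k^\top=I$. We may thus use either rectangles or the segments $W_k=\{(e,1-e):\alpha_k\le e\le\beta_k\}$.
\begin{center}
\begin{tabular}{l|cccc}
\hline
Enclosure \eqref{old}&$-2.078$&$-0.0165$&$1$&$2.497$\\
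Theorem~\ref{thm:main}, rectangles&$-2.073$&$-0.0192$&$1$&$2.491$\\
Theorem~\ref{thm:main}, segments&$-1.538$&$-0.0243$&$1$&$2.491$\\
Eigenvalues reported in \cite{BB}&$-1.490$&$-0.0621$&$1$&$2.421$\\ \hline
\end{tabular}
\end{center}
The entry $-2.078$ is our evaluation of $\mu_-^{LB}$; the table in \cite{BB} shows $-1.5441$, which is the zero of $\Pi$ for $e_k=\alpha_k$. By Theorem~\ref{thm:rotate}, the distance between the last two rows is due entirely to the mutual position of the constraints.

\section{Application to double saddle-point linear systems}\label{sec:double}

\subsection{Zero diagonal blocks}
Let $N=2$, $A_1=A_2=0$, $\widehat S_0=A_0$ and $\widehat S_k=B_kA_0^{-1}B_k^\top$, with $B_1,B_2$ of full row rank. Then $E_0=I$ and $W_k=\{(0,1)\}$, and \eqref{secular} gives the outer bounds $\frac12\bigl(1\pm\sqrt{9-4\rho}\bigr)$. In the example of \cite[Section 5.2]{BB}, where $\rho\approx1.72\times10^{-3}$, these are $-0.9994$ and $1.9994$. They agree with the reported eigenvalues in all printed digits, while \eqref{old} gives $-1$ and $2$.

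\subsection{One singular diagonal block}
If some $\alpha_k$ vanishes and no positive $\rho$ is known, then $\lambda_-^{UB}=0$. When only one $\alpha_k$ vanishes, the blockwise indicators can nevertheless separate the spectrum from the origin. We state this for any number of blocks.

\begin{corollary}\label{cor:inner}
Take the rectangles \eqref{box} with $N\ge2$, $\rho=0$, $\alpha_1=0$, $a_1>0$, and $\alpha_k,b_k>0$ for $k\ge2$. Then $U^-$ is the unique zero in $(-\min_{k\ge2}\alpha_k,\,0)$ of
\[\lambda-\beta_0-\frac{a_1}{\lambda}-\sum_{k=2}^N\frac{b_k}{\lambda+\alpha_k}.\]
\end{corollary}
\begin{proof}
On this interval the function increases from $-\infty$ to $+\infty$. For the parameters of $U^-$ we have there $p_1>0$ and $p_k<0$, $k\ge2$. Multiplying the inequality of Lemma~\ref{lem:rankone}(ii) by $(\lambda-\beta_0)/p_1<0$ shows that it holds exactly where the function is positive. Now use \eqref{sets}.
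\end{proof}

\subsection{Liquid crystal directors}
For the forward preconditioner in \cite[Section 5.3]{BB} one has $E_0=I$, $E_1=0$, $E_2=I$, and
\[[a_1,b_1]=[1,\,1.394],\qquad[a_2,b_2]=[1.03\times10^{-7},\,0.175].\]
The enclosure obtained there is $[-1.177,0]\cup[1,1.8257]$. We use the same data, with $\rho=0$. By Corollary~\ref{cor:inner}, $U^-$ is the solution in $(-1,0)$ of
\[\lambda-1-\frac1\lambda-\frac{0.175}{\lambda+1}=0,\]
that is, $U^-\approx-0.5271$. The largest negative eigenvalue reported in \cite{BB} is $-0.60184$. The set $J=\{2\}$ also gives a gap on each side of the origin. With endpoints rounded outward, Theorem~\ref{thm:main} yields
\[[-1.177,\,-1]\cup[-0.783,\,-0.527]\cup[1,\,1.084]\cup[1.618,\,1.826].\]
These intervals contain $n_2$, $n_1$, $n_0-n_1$ and $n_1$ eigenvalues, respectively.

\section{Downright arrows and other block structures}\label{sec:general}

The paper \cite{BB} also considers arrows located in the last block row and column. We now cover these, together with any other block structure and with data that couple different blocks.

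\subsection{General indicators}
Let $\Q=(\Q_{kq})_{k,q=0}^N$ be any real symmetric block matrix with block sizes $n_k\ge1$. Let $\Q_D$ be its block diagonal part. Let $C_q$ be the $q$th block column of its strictly lower block triangular part, and $I_q$ the $q$th block column of the identity. Thus
\[\Q=\Q_D+\sum_q(C_qI_q^\top+I_qC_q^\top).\]
For unit vectors $w_k\in\R^{n_k}$ and $V=\blkdiag(w_0,\dots,w_N)$, we call
\[s=(D,G_0,\dots,G_N),\qquad D=V^\top\Q_DV,\qquad G_q=V^\top C_qC_q^\top V,\]
a \emph{sample} of $\Q$. Its matrices have order $N+1$, $D$ is diagonal, and $G_q\succeq0$ vanishes in rows and columns $0,\dots,q$.

An \emph{indicator set} is a nonempty compact set $\cS$ of tuples of this form such that
\begin{equation}\label{mix}
\Theta s\Theta+\Theta's'\Theta'\in\cS\quad\text{for all }s,s'\in\cS\text{ and real diagonal }\Theta,\Theta'\text{ with }\Theta^2+\Theta'^2=I.
\end{equation}
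The operations act on each matrix of a tuple. We call $\Q$ \emph{$\cS$-admissible} if all its samples belong to $\cS$. By \eqref{mix}, $\cS$ is convex. It contains the diagonal part $\bar s$ of each of its elements $s$, since $\bar s$ is the average of $\Theta s\Theta$ over all diagonal sign matrices.

The operation in \eqref{mix} preserves each of the following conditions, the last by the Cauchy--Schwarz inequality:
\begin{itemize}
\item $(D_{kk},(G_0)_{kk},\dots,(G_N)_{kk})$ lies in a given compact convex set;
\item a principal submatrix of a given linear combination of $D,G_0,\dots,G_N$ dominates a given diagonal matrix;
\item $|(G_q)_{kl}|\le c\,\bigl((G_q)_{kk}(G_q)_{ll}\bigr)^{1/2}$, with $c\ge0$ given.
\end{itemize}
One can therefore prescribe zero blocks and all the data in \eqref{adm}. For arrows one can add spectral bounds for $\bR\bR^\top$ and $\bE_++\bR\bR^\top$, and lower bounds for the angles between the ranges of the $R_k^\top$.

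Let $\mathcal N_q$ be the set of $k$ such that $(G_q)_{kk}\ne0$ for some element of $\cS$. For exactness, but not for the enclosure, we need
\begin{Assumption}\label{ass2}
\[n_q>\sum_{k\in\mathcal N_q}n_k,\qquad q=0,\dots,N.\]
\end{Assumption}
It holds for arrows with $n_0>m$, for downright arrows with $n_q>n_N$ for all $q<N$, and for block tridiagonal matrices with strictly decreasing sizes.

\subsection{An exact exclusion test}
The next lemma converts scalar relations into an approximate null vector.

\begin{lemma}\label{lem:realize}
Let Assumption~\ref{ass2} hold. Let $s\in\cS$, let $\Delta$ be diagonal, and let $x,\eta\in\R^{N+1}$ with $\|x\|=1$. Put $\xi=(D+\Delta-\sum_q\eta_qG_q)x$, and suppose that
\[x_q=\eta_q\xi_q,\qquad x^\top G_qx\le\xi_q^2,\qquad q=0,\dots,N.\]
Then there are an $\cS$-admissible $\Q$ and a unit vector $u$ with
\[\|\Q u\|\le\|\Delta\|+\Bigl(\sum_{q:\,\eta_q\ne0}(\xi_q^2-x^\top G_qx)\Bigr)^{1/2}.\]
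\end{lemma}
\begin{proof}
If $\eta_q=0$, choose $\theta_q\in[0,1]$ with $\theta_q^2\xi_q^2=x^\top G_qx$. Otherwise put $\theta_q=1$. With $\Theta=\diag(\theta_q)$, replace $s$ by $\Theta s\Theta+(I-\Theta^2)\bar s\in\cS$. Since $\eta_q=0$ forces $x_q=0$, we have $\Theta x=x$. The replacement therefore keeps every $x^\top G_qx$ and turns $\xi$ into $\Theta\xi$. Hence we may assume that $x^\top G_qx=\xi_q^2$ whenever $\eta_q=0$.

Fix unit vectors $w_k$, let $V=\blkdiag(w_k)$ and $u=Vx$, and set
\[\mathbf G_q=VG_qV^\top+\blkdiag_k\bigl((G_q)_{kk}(I-w_kw_k^\top)\bigr).\]
This matrix is positive semidefinite and supported on the blocks in $\mathcal N_q$. By Assumption~\ref{ass2}, $\mathbf G_q=C_qC_q^\top$ for a matrix $C_q$ with $n_q$ columns and a nontrivial kernel. The block rows $0,\dots,q$ of $C_q$ vanish.

Choose $v_q\in\ker C_q$ with $\|v_q\|^2=\xi_q^2-x^\top G_qx$. It is orthogonal to $C_q^\top u$, whose squared norm is $x^\top G_qx$. Thus $\|v_q-C_q^\top u\|=|\xi_q|$. Replacing $C_q,v_q$ by $C_qO_q,O_q^\top v_q$ for a suitable orthogonal $O_q$, we obtain
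\[v_q-C_q^\top u=\xi_qw_q,\qquad\text{and so}\qquad C_q(x_qw_q)=-\eta_q\mathbf G_qu=-\eta_qVG_qx.\]
Build $\Q$ from these $C_q$ and the diagonal blocks $D_{kk}I$. Then
\[\Q u=V\Bigl(D-\sum_q\eta_qG_q\Bigr)x+\sum_qI_q(v_q-\xi_qw_q)=-V\Delta x+\sum_qI_qv_q,\]
which gives the estimate. The sample of $\Q$ at unit vectors $w_k'$ is $\Phi s\Phi+(I-\Phi^2)\bar s$ with $\Phi=\diag(w_k^\top w_k')$. It belongs to $\cS$, so $\Q$ is $\cS$-admissible.
\end{proof}

For $y\in\R^{N+1}$ with nonzero entries, define
\[K(y,s)=D-\diag(y)-\sum_q\frac{G_q}{y_q}.\]
We say that $\lambda\in\R$ is \emph{excluded} if there are $y,y'$ with $y_qy_q'>0$ for all $q$ and
\begin{equation}\label{test}
K(y',s)\preceq\lambda I\preceq K(y,s)\qquad\text{for all }s\in\cS.
\end{equation}

The proof below uses the minimax theorem and Danskin's theorem \cite{Danskin}. The latter states the following. If $\mathcal C$ is compact and $g$, $\nabla_yg$ are continuous, the one-sided derivative of $y\mapsto\min_{c\in\mathcal C}g(y,c)$ in a direction $d$ is the minimum of $d^\top\nabla_yg(y,c)$ over the minimizers $c$. Deriving exactness from the convexity of a set of quadratic values is an idea familiar from the S-procedure in robust control \cite{MT}.

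\begin{theorem}\label{thm:general}
Let $\cS$ be an indicator set.
\begin{enumerate}
\item[(a)] For all block sizes, an excluded $\lambda$ is not an eigenvalue of any $\cS$-admissible $\Q$, and exactly $\sum_{q:\,y_q<0}n_q$ eigenvalues of $\Q$ are smaller than $\lambda$.
\item[(b)] For any fixed sizes satisfying Assumption~\ref{ass2}, every real $\lambda$ that is not excluded is an eigenvalue of an $\cS$-admissible matrix of those sizes.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $Y=\blkdiag(y_qI)$ and $\mathcal L=I+\sum_qC_qI_q^\top/y_q$, which is unit lower triangular. Then
\[\Q-\mathcal LY\mathcal L^\top=\Q_D-Y-\sum_q\frac{C_qC_q^\top}{y_q}.\]
Compressing this matrix by $V$ gives $K(y,s)$ for the corresponding sample $s$, and every vector lies in the range of some $V$. Hence \eqref{test} implies
\[\mathcal LY\mathcal L^\top\preceq\Q-\lambda I\preceq\mathcal L'Y'\mathcal L'^\top,\]
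where $\mathcal L',Y'$ are built from $y'$. The two outer matrices are nonsingular and have the inertia of $Y$. So does the middle one.

(b) Replacing $D$ by $D-\lambda I$, we may take $\lambda=0$. Assume that no $\cS$-admissible matrix of the given sizes is singular; we show that $0$ is excluded. These matrices form a compact set, so there is $\delta>0$ with
\begin{equation}\label{delta}
\|\Q u\|>2\delta\qquad\text{for all of them and all unit vectors }u.
\end{equation}
Let $\cS'$ be the indicator set obtained from $\cS$ by adding to $D$ all diagonal $\Delta$ with $\|\Delta\|\le\delta$. Start from a diagonal element of $\cS$ and choose the entries of $\Delta$ one after the other. This gives a diagonal $s^0\in\cS'$ for which the recursion
\[y_k^0=D_{kk}^0-\sum_{q<k}\frac{(G_q^0)_{kk}}{y_q^0}\]
produces only nonzero numbers. Thus $K(y^0,s^0)=0$.

It suffices to find $y$ with the signs of $y^0$ and $K(y,s)\succeq0$ on $\cS'$. Indeed, the same statement with $D$, $\Q$ and $y^0$ replaced by their negatives provides $-y'$. Suppose that no such $y$ exists.

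\emph{Step 1: a critical configuration.} Fix $\varepsilon>0$ smaller than $\delta$ and than every $|y_q^0|$. For $\omega>\max_q|y_q^0|$, let $\mathcal B$ be the box
\[\varepsilon\le y_q\le y_q^0+\varepsilon\quad\text{if }y_q^0>0,\qquad\qquad-\omega\le y_q\le y_q^0+\varepsilon\quad\text{if }y_q^0<0.\]
For $0\le t\le1$, the set $\cS_t=(1-t)s^0+t\cS'$ lies in $\cS'$ and contains $s^0$. It satisfies \eqref{mix} because $s^0$ is diagonal. The function
\[\mu(t)=\max_{y\in\mathcal B}\ \min_{s\in\cS_t}\lambda_{\min}\bigl(K(y,s)\bigr)\]
is continuous, and $\mu(0)\ge0>\mu(1)$. Fix $t$ with $\mu(t)=0$, and a maximizer $y$.

The function $-1/y_q$ increases on each half-line. By induction on $k$, the diagonal entries of $K(y,s^0)\succeq0$ therefore give $y_k\le y_k^0$. So no upper constraint of $\mathcal B$ is active at $y$.

\emph{Step 2: the first-order condition.} Consider the compact set
\[\mathcal C=\Bigl\{\bigl(x^\top Dx,\ (x_q^2)_q,\ (x^\top G_qx)_q\bigr):\|x\|=1,\ s\in\cS_t\Bigr\}.\]
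It is convex. Indeed, given $(x,s)$, $(x',s')$ and $\tau\in[0,1]$, put $\hat x_q=(\tau x_q^2+(1-\tau)x_q'^2)^{1/2}$. Choose $\Theta,\Theta'$ as in \eqref{mix} with $\Theta\hat x=\sqrt\tau\,x$ and $\Theta'\hat x=\sqrt{1-\tau}\,x'$. Then $\hat x$ and $\Theta s\Theta+\Theta's'\Theta'$ produce the required convex combination.

The quantity $g(y,c)=x^\top K(y,s)x$ is a linear function of the point $c\in\mathcal C$ given by $(x,s)$. At our $y$ its minimum is $0$, and its minimizers form a compact convex set $\mathcal C_*$. As $y$ is a maximizer, Danskin's theorem gives
\[\min_{c\in\mathcal C_*}(\tilde y-y)^\top\nabla_yg(y,c)\le0\qquad\text{for all }\tilde y\in\mathcal B.\]
The expression is affine in $\tilde y$ and in $c$ separately. By the minimax theorem, a single $c\in\mathcal C_*$ serves for all $\tilde y$. Let $(x,s)$ represent it. Since $\partial g/\partial y_q=x^\top G_qx/y_q^2-x_q^2$, Step 1 yields
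\begin{equation}\label{kkt}
x^\top G_qx\le y_q^2x_q^2,\qquad\text{with equality unless }y_q\in\{\varepsilon,-\omega\}.
\end{equation}
Moreover, $K(y,s)\succeq0$ and $x^\top K(y,s)x=0$, so $K(y,s)x=0$. With $\eta_q=1/y_q$ and $\xi_q=y_qx_q$, this reads $\xi=(D-\sum_q\eta_qG_q)x$.

\emph{Step 3: passage to the limit.} The objects $s\in\cS'$, $x$ and $\eta$ are bounded independently of $\omega$, and hence so is $\xi$. Let $\omega\to\infty$ along a sequence on which all four converge and the set $\{q:y_q\in\{\varepsilon,-\omega\}\}$ is fixed. The limit $s$ is an element of $\cS$ perturbed by some $\Delta$ with $\|\Delta\|\le\delta$, and the limits satisfy the hypotheses of Lemma~\ref{lem:realize}.

Indices with $y_q=-\omega$ have $\eta_q=0$ in the limit. By \eqref{kkt}, every other index has $x^\top G_qx=\xi_q^2$ or $\xi_q=\varepsilon x_q$. The lemma thus gives an $\cS$-admissible $\Q$ and a unit vector $u$ with $\|\Q u\|\le\delta+\varepsilon<2\delta$. This contradicts \eqref{delta}.
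\end{proof}

\begin{Remark}
For downright arrows and block tridiagonal matrices, each $G_q$ has at most one nonzero entry. Then $K(y,s)$ is diagonal, and \eqref{test} is a system of scalar inequalities. For a downright arrow, the right half of \eqref{test} reads
\[y_q\le D_{qq}-\lambda\quad(q<N),\qquad y_N\le D_{NN}-\lambda-\sum_{q<N}\frac{(G_q)_{NN}}{y_q},\]
and the left half consists of the reverse inequalities for $y'$. For $y_q=D_{qq}-\lambda$, the last expression is, up to sign, the rational function of \cite[Section 6]{BB}.
\end{Remark}

\section{Conclusions}\label{sec:conc}

For block diagonally preconditioned arrow matrices with $n_0\ge n_1+\dots+n_N$, we have determined all the eigenvalues compatible with the data \eqref{adm}. The endpoints come from the single secular equation \eqref{secular}, applied to subsets of the constraint blocks. Compared with \cite{BB}, the main gains are at the inner negative endpoint and in the detection of gaps. For the liquid crystal data they turn an enclosure that touches the origin into four short intervals away from it.

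For richer data and other structures, the test \eqref{test} involves only matrices of order $N+1$. Two questions remain open here. We have no efficient procedure for deciding the test for a general indicator set. We have also proved its exactness only under Assumption~\ref{ass2}, which leaves out, for example, downright arrows whose blocks all have the same size.

\end{document}
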